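\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stay}{\mathsf{stay}}
\newcommand{\open}{\mathsf{open}}
\newcommand{\close}{\mathsf{close}}

\title{A Tight Quadratic Dependence on the Mixing Time for Constant-Step\\
Natural Policy Gradient in Average Reward Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
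Ganesh, Mondal and Aggarwal gave a natural actor-critic method for average-reward
Markov Decision Processes (MDPs) that makes $K=\Theta(\sqrt T)$ constant-step policy
updates and converges at the rate $\tilde\cO(\tm^3/K)$, where $\tm$ is the largest
mixing time in the policy class. Their constants and their step size involve a Fisher
eigenvalue, which for softmax policies is at most the inverse hitting time. We
determine what their policy update, with exact directions, can guarantee without this
eigenvalue. For every step size $\alpha\ge\tm^{-1/2}$, the worst-case error is
$\tilde\Theta(\min\{1,\alpha\tm^2/K\})$. The lower bound uses the uniform initial
policy, a convex softmax class and an MDP of polynomial size. The upper bound involves
no hitting time, distribution mismatch or smoothness constant. Thus larger steps are
proportionally slower in the worst case, which does not happen under discounting.
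Moreover, a constant step chosen without the mixing time pays $\tm^2$, whereas one
chosen with it pays at most $\tm^{5/4}$.
\end{abstract}

\section{Introduction}

Average-reward Reinforcement Learning (RL) models tasks that have no natural end.
Its difficulty is commonly measured by two times. The mixing time $\tm$ says how fast
a policy forgets its starting state. The hitting time is the inverse of the smallest
stationary probability. The first can be small in a very large system, while the
second is at least the number of states. Guarantees for large systems should
therefore involve only the first, and algorithms should preferably need neither.

\citet{ganesh2025} pursue these goals with an actor-critic method, MLMC-NAC. Its actor
makes $K=\Theta(\sqrt T)$ Natural Policy Gradient (NPG) updates with a constant step
size $\alpha$, where $T$ is the sample budget. Two inner loops estimate each direction.
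Up to approximation errors, the average optimality gap is $\tilde\cO(\tm^3/\sqrt T)$.
Only the policies in the parameterized class are required to mix within $\tm$ steps.

The exponent of $T$ rests on an $\cO(1/K)$ rate for the actor. That rate is derived
from a lower bound $\mu$ on the Fisher matrix, with a step size proportional to
$\mu^2/L$, where $L$ is the smoothness constant of the objective. For softmax policies,
$\mu$ is at most the smallest stationary probability, even after redundant directions
are removed. So the hitting time returns through $\mu$, in both the bound and the
tuning. There is a second reason to remove $\mu$. \citet{naskar2026} show that if the
Fisher and compatibility assumptions hold on all of $\mathbb R^d$, then every policy in
the class is already within the approximation error of the optimum. We ask what is
left without $\mu$.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}\em
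In terms of the mixing time of the policy class alone, how fast does constant-step NPG
converge, and what is lost when the step size is chosen without knowing that time?
\end{minipage}}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Work & Average error after $K$ updates & Other instance constants\\
\hline
\citet{evendar2009}, fixed reward & $\tilde\cO\big(1/(\alpha K)+\alpha\tau^2\big)$ & None\\
\citet{murthy2023} & $\cO(1/K)$ & Stationary probabilities\\
\citet{arda2026} & $\cO(1/K)$ & Distribution mismatch\\
\citet{ganesh2025} & $\tilde\cO(\tau^3/K)$ & $\mu$, $L$, score and critic constants\\
\hline
Theorem \ref{thm:lower} & $\tilde\Omega(\min\{1,\alpha\tau^2/K\})$ & None\\
Theorem \ref{thm:upper} & $\tilde\cO(\alpha\tau^2/K)$ & None\\
\hline
\end{tabular}
\caption{Constant-step NPG when $\tm\le\tau$. The last two rows are shown for
$\alpha\ge\tau^{-1/2}$. The bound of \citet{ganesh2025} includes sampling error, while
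the other rows use exact directions. Tildes hide logarithms, including $\log|\cA|$.}
\label{tab:summary}
\end{table}

\paragraph{Our Contribution:} We answer this question for softmax policies and exact
directions, which is the limit that the two inner loops approximate. Let $\tau$ be an
upper bound on $\tm$.
\begin{itemize}
\item Theorem \ref{thm:lower} gives an MDP on which NPG keeps a gap of $1/3$ for
$\tilde\Omega(\alpha\tau^2)$ updates. Hence, for a step size independent of $\tau$, a
$\mu$-free version of the bound $\tau^3/\sqrt T$ cannot be pushed below
$\tau^2/\sqrt T$, up to logarithms, even with perfect inner loops.
\item Theorem \ref{thm:upper} matches this for all $\alpha\ge\tau^{-1/2}$. It shows that
the term $\alpha\tau^2$ in the classical experts bound is paid once in total, and not
once per update.
\item The same theorem gives $\tilde\cO(\tau^{5/4}/K)$ for a tuned step. So knowing the
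mixing time is worth a polynomial factor for this algorithm
(Corollary \ref{cor:price}).
\end{itemize}

\paragraph{Related works:} Table \ref{tab:summary} lists the closest guarantees. We
discuss upper and lower bounds separately.

\paragraph{Convergence of NPG:} With discount factor $\gamma$ and returns normalized to
$[0,1]$, \citet{agarwal2021} prove the bound $\log|\cA|/(\alpha K)+1/((1-\gamma)K)$; see
also \citet{xiao2022}. It is linear in the horizon and improves as $\alpha$ grows.
Theorem \ref{thm:lower} shows that both properties fail when the horizon is replaced by
the mixing time of the class. For average reward, the experts argument of
\citet{evendar2009} needs only the mixing time but gives $1/\sqrt K$. Faster rates were
obtained by \citet{murthy2023} and by \citet{arda2026}, who also prove linear convergence
with growing steps. Their constants involve stationary probabilities or ratios of them,
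which $\tm$ does not control. Our upper bound starts from the Kullback--Leibler (KL)
potential used in this literature and from the pointwise improvement argument of
\citet{agarwal2021}. The new part is Lemmas \ref{lem:ramp} and \ref{lem:window}.

\paragraph{Lower bounds:} \citet{johnson2023} show that the rate $\gamma^K$ is optimal
for discounted policy mirror descent. \citet{arda2026} adapt that example to prove
tightness in terms of the mismatch coefficient. \citet{fearnley2010} and
\citet{zhong2026} give exponential lower bounds for policy iteration in terms of the
number of states, with no bound on mixing. Releasing one improvement per iteration is a
familiar device from such work. We use it to move the recurrent part of the chain at
every update, while all policies in the class mix quickly.

\section{Setup}

We consider an MDP with finite state and action sets $\cS,\cA$, rewards in $[0,1]$ and
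transition kernel $P$.

\begin{assumption}\label{as:erg}
Each stationary policy induces an irreducible and aperiodic chain.
\end{assumption}

A policy $\pi$ has state kernel $P^\pi$, stationary distribution $d^\pi$ and average
reward $J^\pi$. Its value functions satisfy
$Q^\pi(s,a)=r(s,a)-J^\pi+\sum_{s'}P(s'|s,a)V^\pi(s')$ and $V^\pi=\langle\pi,Q^\pi\rangle$,
where $\langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a)$. Its advantage is $A^\pi=Q^\pi-V^\pi$.
We write $\nu f=\sum_s\nu(s)f(s)$ and $\spn(f)=\max f-\min f$. Subtracting the Bellman
equations of two policies gives
\begin{equation}\label{eq:pd}
(I-P^\pi)(V^\pi-V^{\bar\pi})=\langle\pi,A^{\bar\pi}\rangle-(J^\pi-J^{\bar\pi}),
\qquad\text{so}\qquad J^\pi-J^{\bar\pi}=d^\pi\langle\pi,A^{\bar\pi}\rangle .
\end{equation}
The policy class is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, with
$\theta\in\Theta\subset\mathbb R^{\cS\times\cA}$. We measure mixing as
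\citet{ganesh2025} do.

\begin{definition}
Let $\tm^\theta$ be the least $t\ge1$ for which every row of $(P^{\pi_\theta})^t$ is
within $1/4$ of $d^{\pi_\theta}$ in total variation. Set
$\tm=\sup_{\theta\in\Theta}\tm^\theta$.
\end{definition}

If $\tm^\theta\le\tau$ for an integer $\tau$, then $(P^{\pi_\theta})^\tau$ contracts
spans and total variation distances by a factor $1/2$. Iterating a Poisson equation
$\tau$ times then shows that
\begin{equation}\label{eq:span}
(I-P^{\pi_\theta})f=u-\text{constant}\quad\Longrightarrow\quad\spn(f)\le2\tau\,\spn(u).
\end{equation}
In particular, $\spn(V^{\pi_\theta})\le2\tau$.

Exact NPG is the update $\theta_{k+1}=\theta_k+\alpha F(\theta_k)^\dagger\nabla J(\theta_k)$,
where $F$ is the Fisher matrix. A subscript $k$ will refer to $\pi_k=\pi_{\theta_k}$. For
softmax policies the direction equals $A_k$ up to a constant in each state
\citep{kakade2001,agarwal2021}. Therefore
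\begin{equation}\label{eq:npg}
\pi_{k+1}(a|s)=\pi_k(a|s)\,e^{\alpha A_k(s,a)}/Z_k(s),
\end{equation}
where $Z_k\ge1$ by Jensen's inequality. By \eqref{eq:pd} and \eqref{eq:npg},
\begin{equation}\label{eq:u}
u_k:=\langle\pi_{k+1},A_k\rangle=\frac{\KL(\pi_{k+1}\|\pi_k)+\log Z_k}{\alpha}\ge0,
\qquad \delta_k:=J_{k+1}-J_k=d_{k+1}u_k\ge0 .
\end{equation}
Here the KL divergence is a function of the state.

\begin{assumption}\label{as:mix}
The iterates $\theta_0,\dots,\theta_K$ lie in $\Theta$, and $\tm\le\tau$ for an integer $\tau$.
\end{assumption}

Let $\pi^*$ be an optimal policy, with average reward $J^*$. We study
$\cE_K=J^*-\frac1K\sum_{k<K}J_k$. Put $\Phi_k=d^{\pi^*}\KL(\pi^*\|\pi_k)$. If $\theta_0=0$,
then $\Phi_0\le\log|\cA|$.

\section{Proposed Construction}\label{sec:construction}

Fix $\alpha>0$ and an integer $h\ge h_0$, where $h_0\ge16$ is a large absolute constant.
The mixing time will be $\cO(h)$. Set
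\[
\beta=\alpha h,\qquad M=\lceil(\beta h)^4\rceil,\qquad\Lambda=\log M,\qquad
N=\Big\lfloor\frac{\beta}{128\Lambda^2}\Big\rfloor .
\]
We assume $\beta\ge1$ and $\beta\ge128\Lambda^2$, so that $\Lambda\ge10$ and $N\ge1$. Let
$H_i=\sum_{t=1}^i1/t$, with $H_0=0$. For $0\le i\le N$ define
\[
\rho_i=\frac{8\Lambda^2i}{\beta},\qquad b_i=\frac{8\Lambda H_i}{\beta},\qquad g_i=1-b_i-2\rho_i .
\]
Since $H_N\le1+\log N\le\Lambda$, we have
\begin{equation}\label{eq:ranges}
0\le b_i\le\rho_1\le\rho_N\le\tfrac1{16},\qquad\tfrac{13}{16}\le g_i\le1,\qquad
8\Lambda NH_N\le\tfrac{\beta}{16}.
\end{equation}
For $0\le i<j<N$ define
\begin{equation}\label{eq:lambda}
\lambda_{j,i}=\frac1{g_i}\Big[2(\rho_j-\rho_i)+b_j-b_i-\frac{2\Lambda}{\beta}\one\{i=j-1\}\Big],
\end{equation}
and let $\lambda_{j,j}=1$. By \eqref{eq:ranges}, these numbers lie in $[0,1]$.

\paragraph{States and moves:} The decision states are a \emph{hub} $x$, \emph{traps}
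$y_0,\dots,y_N$ and \emph{gates} $y'_0,\dots,y'_{N-1}$. They have the following moves.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
State & Move & Reward & Destination\\
\hline
$x$ & $\stay$ & $1$ & $x$\\
$x$ & $i\in\{0,\dots,N\}$ & $1/2-b_i$ & $y_i$\\
$y_j$, $j\le N$ & $\open$ & $1/2$ & $x$\\
$y_j$, $j<N$ & $\close$ & $\rho_j$ & $y'_j$\\
$y'_j$, $j<N$ & $i\in\{0,\dots,j\}$ & $\rho_j+b_j-b_i$ & $y_i$ with probability $\lambda_{j,i}$, otherwise $y_N$\\
\hline
\end{tabular}
\end{center}
The move $\stay$ takes one step. Every other move first enters a \emph{waiting state}.
There, all actions pay the reward of the move, and the chain proceeds to the destination
with probability $1/(h-1)$ per step. The $\open$ moves share one waiting state, and each
remaining move has its own. Thus each move $a\ne\stay$ lasts $h$ steps on average, and
\begin{equation}\label{eq:macro}
Q^\pi(s,a)=h\,\big(r(s,a)-J^\pi\big)+\mathbb E\,V^\pi(\text{destination}).
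\end{equation}
The rewards in the last two rows lie in $[0,1/8]$. Opening every trap and playing
$\stay$ earns $J^*=1$.

\paragraph{Actions:} Each state has $M^4$ actions, which are copies of its moves. At the
hub and the gates, every move other than $0$ has one copy, and move $0$ has the rest. At
$y_0$, the move $\open$ has $M^3$ copies. At $y_j$ with $0<j<N$, the move $\close$ has
$M^3$ copies. The other move of each trap has the rest. We start from $\theta_0=0$, so
copies of a move always have equal parameters. The \emph{logit} $z(s,a)$ of a move is
this common parameter plus the logarithm of its number of copies. We write
$\psi(j)=z(y_j,\close)-z(y_j,\open)$ for $j<N$.

Every softmax policy is ergodic in this MDP. A small perturbation at the end of the
proof will enforce Assumption \ref{as:erg} for all other policies.

\paragraph{The schedule:} For $0\le k\le N$, let $\bar\pi_k$ be the following policy. The
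hub plays move $k$, as does each gate $y'_j$ with $j\ge k$. The trap $y_k$ closes if
$k<N$, and all other traps open. Gates with $j<k$ act as in $\pi_k$. We will show that
$\pi_k$ is very close to $\bar\pi_k$.

Here is the idea. Under $\bar\pi_k$ the chain ends in trap $k$ and earns only $\rho_k$.
Every other numbered move at the hub looks better by about $h$, since it offers a round
trip at reward nearly $1/2$ first. So the hub switches to move $k+1$. But the same
update closes trap $k+1$ and reopens trap $k$, and the gain never arrives. Each such
round raises the unused hub logits by about $\beta$ relative to $\stay$. After $N$ rounds,
$\stay$ is behind by about $N\beta$. Its advantage is at most $1$, so it needs about
$N\beta/\alpha=Nh$ updates to recover.

The gates stop later traps from closing early. At iteration $k<j-1$, gate $j$ leaks into
the closed trap with exactly the probability that cancels the benefit of closing trap
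$j$. The penalties $b_i$ put the numbered moves in order.

\section{Main Results}

Below, $c$ and $C$ denote positive absolute constants, which we do not optimize.

\begin{theorem}\label{thm:lower}
Let $\tau\ge C$ and $K\ge1$ be integers, let $\alpha>0$, and put $\iota=\log((2+\alpha)\tau)$.
Suppose that $\alpha\tau\ge C\iota^2$. There are an MDP with
$|\cS|,|\cA|\le((2+\alpha)\tau)^C$ and a compact convex set $\Theta$ with nonempty interior
such that exact NPG, started at $\theta_0=0$, satisfies Assumptions \ref{as:erg} and
\ref{as:mix} and
\[
J^*-J_k\ge\tfrac13\qquad\text{for all }k\le\min\{K,\ c\,\alpha\tau^2/\iota^2\}.
\]
In particular, $\cE_K\ge\frac13\min\{1,\ c\,\alpha\tau^2/(\iota^2K)\}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:erg} and \ref{as:mix}, for every $\theta_0$ and every $\alpha>0$,
\[
J^*-J_K\le\cE_K\le\frac{2\Phi_0}{\alpha K}
+\frac{C\log^2(2K)}{K}\Big(\tau+\alpha\tau^2+(\alpha\tau^5)^{1/3}\Big).
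\]
\end{theorem}

To combine them, let $\cE(\alpha,\tau,K)$ be the supremum of $\cE_K$ over instances that
satisfy both assumptions, with $\Theta$ convex, $\theta_0=0$ and
$|\cA|\le((2+\alpha)\tau)^C$.

\begin{corollary}\label{cor:price}
For all sufficiently large $\tau$, the following hold up to factors polynomial in $\iota$
and $\log(2K)$.
\begin{enumerate}
\item[(a)] If $\alpha\ge\tau^{-1/2}$, then
$\cE(\alpha,\tau,K)=\tilde\Theta(\min\{1,\alpha\tau^2/K\})$.
\item[(b)] The step $\alpha=\tau^{-5/4}$ gives $\cE(\alpha,\tau,K)=\tilde\cO(\tau^{5/4}/K)$.
\item[(c)] Every $\alpha>0$ gives
$\cE(\alpha,\tau,K)=\tilde\Omega(\min\{1,(\tau+1/\alpha)/K\})$.
\end{enumerate}
\end{corollary}

A step size fixed independently of $\tau$ falls under (a) once $\tau$ is large. With
$K=\Theta(\sqrt T)$, its worst-case error is $\tilde\Theta(\min\{1,\tau^2/\sqrt T\})$. By
(c), shrinking $\alpha$ polynomially in $K$ gives up the $1/K$ rate. By (b), knowledge of
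$\tau$ saves a factor $\tilde\Omega(\tau^{3/4})$. Finally, even for bounded $\tau$, the
stall in Theorem \ref{thm:lower} becomes arbitrarily long as $\alpha$ grows.

\paragraph{Comments on the scope:} The lower bound concerns the constant-step actor. It
is not a bound for all algorithms, and it does not cover steps adapted to the observed
values. It is consistent with \citet{ganesh2025}, whose step size shrinks with $\mu$. It
does use their definition of $\tm$, because the MDP has slowly mixing policies outside
the class. The boundedness of $\Theta$ is inessential: Appendix \ref{app:lower} turns the
example into a smooth class indexed by all of $\mathbb R^d$. Theorem \ref{thm:upper} counts
policy updates and makes no claim about samples.

\section{Proof Outline}

\subsection{Analysis of the construction}

Call a policy \emph{regular} if one of the following holds.
\begin{enumerate}
\item[(i)] Every trap opens with probability at least $1/4$.
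\item[(ii)] For some $j<N$, the hub plays $j$, the trap $y_j$ closes, and every other trap
opens, each with probability at least $1/4$.
\end{enumerate}

\begin{lemma}\label{lem:mix}
There is an absolute constant $c_0>0$ such that every regular policy satisfies
\[
\max_w\min_s\,(P^\pi)^{514h}(s,w)\ge c_0 .
\]
\end{lemma}

By Doeblin's argument, this inequality bounds the mixing time by $C_0h$ for an absolute
integer $C_0$. We choose $C_0$ large enough that $c_0/2$ in place of $c_0$ also suffices.
The next lemma describes the first $N$ updates.

\begin{lemma}\label{lem:track}
For $0\le k\le N$ there are nominal logits $\bar z_k$, with trap differences $\bar\psi_k$,
such that
\begin{align}
\bar z_k(x,i)&=4\Lambda\one\{i=0\}-8\Lambda kH_i-\beta g_i\one\{i<k\},\qquad
\bar z_k(x,\stay)\le-\tfrac34\beta k,\label{eq:hub}\\
\bar z_k(y'_j,i)&=4\Lambda\one\{i=0\}-8\Lambda kH_i-\beta\lambda_{j,i}g_i\one\{i<k\}
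\qquad(j\ge k),\label{eq:gate}\\
\bar\psi_k(j)&=-\Lambda\ \ (k<j),\qquad\bar\psi_j(j)=\Lambda,\qquad
\bar\psi_k(j)\le\Lambda-\beta g_j\ \ (k>j).\label{eq:trap}
\end{align}
At these states, each difference of two logits of $\pi_k$ is within $1$ of its nominal
value. At every state, $\pi_k$ and $\bar\pi_k$ choose moves from distributions within
$\varepsilon=\beta/M$ in total variation. Finally, $J_N\ge1/4$.
\end{lemma}

The set of regular policies is not convex. However, the iterates satisfy a system of
affine inequalities that implies regularity.

\begin{lemma}\label{lem:convex}
The policy $\pi_\theta$ is regular for every $\theta$ in the convex hull of
$\{\theta_k:k\ge0\}$.
\end{lemma}

Theorem \ref{thm:lower} follows from these lemmas and the slow recovery of $\stay$.

\subsection{Policy update analysis}

We turn to Theorem \ref{thm:upper}. Under discounting, values increase in every state
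and are bounded, so $\sum_k u_k$ is bounded. Average-reward values are defined only up
to a constant. We choose the constants so that values increase in every state, and then
bound their total rise. Put $\ell=\lceil\log_2(2K)\rceil$ and $n=\tau\ell$. For $k<K$, let
\[
e_k=n\delta_k+\frac{2\tau}{K},\qquad D_k=(V_{k+1}-V_k)-d_{k+1}(V_{k+1}-V_k)+e_k .
\]
For every interval $I$ of indices, the sum $\sum_{k\in I}D_k$ telescopes up to a constant.
Hence
\begin{equation}\label{eq:D}
d_{k+1}D_k=e_k,\qquad\sum_{k<K}e_k\le3n,\qquad\spn\Big(\sum_{k\in I}D_k\Big)\le4\tau .
\end{equation}

\begin{lemma}\label{lem:step}
For $k<K$, we have $D_k\ge u_k\ge0$ and
$\sigma_k:=\|d_{k+1}-d_k\|_{\mathrm{TV}}\le\sqrt{2\alpha\tau\delta_k}$. Moreover,
\[
K\cE_K\le\frac{\Phi_0}{\alpha}+\max_s\sum_{k<K}D_k(s).
\]
\end{lemma}

\subsection{Analysis of the total rise}

By \eqref{eq:D}, values hardly rise where the stationary distribution has its mass. A
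large rise in all states therefore requires that distribution to move. Charging
$\cO(\tau)$ for each unit of movement would lead only to $\alpha\tau^3$. To reach
$\alpha\tau^2$, we use the fact that $\pi_j$ has nonnegative total advantage against every
run of its immediate predecessors. For $0\le a\le j\le K$, define
\[
E_{a,j}=\sum_{i=a}^{j-1}(i+1-a)D_i,\qquad B_{a,j}=\sum_{i=a}^{j-1}(i+1-a)e_i .
\]

\begin{lemma}\label{lem:ramp}
$d_jE_{a,j}\le\min_sE_{a,j}(s)+B_{a,j}$.
\end{lemma}

So the stationary distribution sits on states that have risen almost the least, in this
weighted sense. This makes gradual movement ineffective. Abrupt movement, as in
Section \ref{sec:construction}, can raise all values by order $\tau$. But each abrupt
step raises $J$ by at least $1/(8\alpha\tau)$, so there are at most $8\alpha\tau$ of them.
This is the source of the term $\alpha\tau^2$.

For an interval $I$, let $I^+$ be the union of $I$ and the $|I|$ indices preceding it.
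Write $e(I^+)$ and $\delta(I^+)$ for the sums of $e_i$ and $\delta_i$ over $I^+$.

\begin{lemma}\label{lem:window}
If $I^+\subset[0,K)$, then
\[
\max_s\sum_{i\in I}D_i(s)\le4\tau+4e(I^+)+64\alpha\tau^2\delta(I^+)
+32e(I^+)\sqrt{\alpha\tau|I|\,\delta(I^+)} .
\]
\end{lemma}

Summing this over a suitable dyadic partition proves Theorem \ref{thm:upper}.

\section{Conclusions}

When only the policy class is assumed to mix, the worst-case error of constant-step NPG
is $\tilde\Theta(\min\{1,\alpha\tm^2/K\})$ for all $\alpha\ge\tm^{-1/2}$. The $1/K$ actor rate
behind the result of \citet{ganesh2025} thus survives without Fisher non-degeneracy for
softmax policies. With a step size independent of the mixing time, its cost is quadratic
in that time. Our bounds do not match for all smaller steps. In particular, the exponent
of $\tm$ for the best tuned step lies between $1$ and $5/4$, and we have not determined it.

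\section*{Impact Statement}
This is a theoretical study of an existing algorithm, and we foresee no direct societal
effects.

\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2021)]{agarwal2021}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient
methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.

\bibitem[Arda and Eryilmaz(2026)]{arda2026}
E.~Arda and A.~Eryilmaz. Sharp convergence and sample complexity of policy mirror descent
for average-reward MDPs. arXiv:2610.04117, 2026.

\bibitem[Even-Dar et al.(2009)]{evendar2009}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour. Online Markov decision processes.
\emph{Mathematics of Operations Research}, 34(3), 2009.

\bibitem[Fearnley(2010)]{fearnley2010}
J.~Fearnley. Exponential lower bounds for policy iteration. In \emph{ICALP}, 2010.

\bibitem[Ganesh et al.(2025)]{ganesh2025}
S.~Ganesh, W.~U. Mondal, and V.~Aggarwal. A sharper global convergence analysis for
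average reward reinforcement learning via an actor-critic approach. In \emph{ICML}, 2025.
arXiv:2407.18878.

\bibitem[Johnson et al.(2023)]{johnson2023}
E.~Johnson, C.~Pike-Burke, and P.~Rebeschini. Optimal convergence rate for exact policy
mirror descent in discounted Markov decision processes. In \emph{NeurIPS}, 2023.

\bibitem[Kakade(2001)]{kakade2001}
S.~M. Kakade. A natural policy gradient. In \emph{NeurIPS}, 2001.

\bibitem[Murthy and Srikant(2023)]{murthy2023}
Y.~Murthy and R.~Srikant. On the convergence of natural policy gradient and mirror
descent-like policy methods for average-reward MDPs. In \emph{IEEE CDC}, 2023.

\bibitem[Naskar et al.(2026)]{naskar2026}
A.~Naskar, N.~Saxena, S.~Ganesh, W.~U. Mondal, and V.~Aggarwal. Beyond uniform Fisher
non-degeneracy: Exploratory compatible regression for policy optimization.
arXiv:2612.38297, 2026.

\bibitem[Xiao(2022)]{xiao2022}
L.~Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 23, 2022.

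\bibitem[Zhong and Ye(2026)]{zhong2026}
H.~Zhong and Y.~Ye. Policy iteration is not polynomial for deterministic Markov decision
processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:mix}}

We find a state $w$ with $P^\pi(w,w)\ge1-2/h$ whose expected hitting time is at most
$257h$ from every state. Every waiting state has the required holding probability. Given
the past, the expected time to the next decision is always at most $h$.

In case (ii), let $w$ be the waiting state of $(y_j,\close)$. A gate always leads to a
trap. A trap other than $y_j$ leads to $x$, the hub leads to $y_j$, and $y_j$ leads to $w$,
each with probability at least $1/4$. So from any decision state, $w$ is entered within
four decisions with probability at least $4^{-3}$. Its expected hitting time is at most
$h+4\cdot4^3h=257h$.

In case (i), from any trap or gate, an $\open$ move is played within two decisions with
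probability at least $1/4$. If $\stay$ has probability at least $1-2/h$, take $w=x$.
Otherwise each visit to $x$ lasts at most $h/2$ steps on average, and we take $w$ to be
the shared waiting state of the $\open$ moves. The expected hitting time is below $257h$
in both subcases.

By Markov's inequality, $w$ is reached by time $514h$ with probability at least $1/2$. The
chain then remains there until time $514h$ with probability at least
$(1-2/h)^{514h}\ge16^{-514}$. \qed

\section{Proof of Lemma \ref{lem:track}}

\paragraph{Values of the schedule.} Let $k<N$. The only recurrent class of $\bar\pi_k$ is
the cycle through $y_k$ and $y'_k$, so its average reward is $\rho_k$. Write its values as
$hv$ and $hq$, normalized by $v(y_N)=0$. From \eqref{eq:macro},
\[
v(y_j)=0\ \ (j\ne k),\qquad v(x)=\rho_k-\tfrac12,\qquad v(y_k)=-g_k .
\]
Consequently $q(y_j,\open)=0$ for all $j$, and
\begin{align*}
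q(x,i)&=(\tfrac12-\rho_k)-b_i-g_k\one\{i=k\},\\
q(x,\stay)&=\rho_k-\tfrac12+(1-\rho_k)/h\le(\tfrac12-\rho_k)-\tfrac34,\\
q(y'_j,i)&=(\rho_j+b_j-\rho_k)-b_i-\lambda_{j,k}g_k\one\{i=k\}\qquad(j>k).
\end{align*}
For $j>k$, definition \eqref{eq:lambda} gives
\[
q(y_j,\close)=\rho_j-\rho_k+q(y'_j,k)=\frac{2\Lambda}{\beta}\one\{k=j-1\}.
\]
Also $q(y_k,\close)=-g_k$. For $j<k$, all traps have $v\le0$, so
$q(y_j,\close)\le2(\rho_j-\rho_k)+b_j\le0$ by \eqref{eq:ranges}.

Define $\bar z_0$ by \eqref{eq:hub}--\eqref{eq:trap}, with $\bar z_0(x,\stay)=0$. Obtain
$\bar z_{k+1}$ from $\bar z_k$ by adding $\beta q$, after subtracting from $q$ the constant
$\frac12-\rho_k$ at the hub and the constant $\rho_j+b_j-\rho_k$ at gate $j$. Since
$\beta b_i=8\Lambda H_i$, this yields \eqref{eq:hub}--\eqref{eq:trap} for all $k\le N$.

The policy $\bar\pi_N$ has average reward $(1-b_N)/2\ge15/32$, and $v=0$ at all traps. For
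every $k\le N$, all values of $q$ at decision states lie in $[-2,1]$. Advantages vanish at
waiting states. Thus $|A^{\bar\pi_k}|\le3h$.

\paragraph{Margins.} We claim that under $\bar z_k$, move $k$ leads every other move by at
least $4\Lambda$ at the hub and at each gate $j\ge k$.
\begin{itemize}
\item Against $i>k$, the lead is $4\Lambda$ if $k=0$. Otherwise it is at least
$8\Lambda k/(k+1)\ge4\Lambda$.
\item Against $i<k$ at the hub, it is at least $\frac{13}{16}\beta-4\Lambda-\frac1{16}\beta\ge\beta/2$.
\item Against $i<k$ at a gate, concavity of $i\mapsto H_i$ gives
$k(H_k-H_i)\le(k-i)H_k\le(k-i)\Lambda$. By \eqref{eq:lambda},
$\beta\lambda_{j,i}g_i\ge16\Lambda^2(k-i)-2\Lambda$. So the lead is at least
$8\Lambda^2(k-i)-6\Lambda\ge4\Lambda$.
\item Against $\stay$, it is $4\Lambda$ if $k=0$. Otherwise it is at least
$(\frac34-\frac1{16})\beta k=\frac{11}{16}\beta k$.
\end{itemize}
At the traps, the scheduled move leads by at least $\Lambda$. Hence, whenever the true
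logit differences are within $1$ of the nominal ones, the unscheduled moves at each state
have total probability at most $(N+1)e^{1-\Lambda}\le\varepsilon$.

\paragraph{Induction.} We show that the error in each logit difference at time $k$ is at
most $\frac12+\frac k{2N}$. At $k=0$, the copy counts give $\log(M^4-t)$ with $t\le N+1$ in
place of $4\Lambda$, and $\log(M-1)$ in place of $\Lambda$. So the claim holds.

Suppose it holds at $k\le N$. Then $\pi_k$ is within $\varepsilon$ of $\bar\pi_k$. It is
therefore regular, it mixes within $C_0h$ steps, and
$|\langle\pi_k,A^{\bar\pi_k}\rangle|\le3h\varepsilon$. By \eqref{eq:pd} and \eqref{eq:span},
\[
|J_k-J^{\bar\pi_k}|\le3h\varepsilon,\qquad\spn(V_k-V^{\bar\pi_k})\le12C_0h^2\varepsilon .
\]
So one update adds to the error in any logit difference at most
\[
12C_0\alpha h^2\varepsilon=\frac{12C_0\beta^2h}{M}\le\frac{12C_0}{\beta^2h^3}\le\frac1{2N},
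\]
provided $h_0^3\ge24C_0$. This completes the induction. At $k=N$ we also get
$J_N\ge\frac{15}{32}-3h\varepsilon\ge\frac14$. \qed

\section{Proof of Lemma \ref{lem:convex}}

For $j<N$ and a hub move $a\ne j$, set $\kappa_{j,a}=\beta/(4\Lambda)$ if $a$ is a number
smaller than $j$. Otherwise set $\kappa_{j,a}=2$. In both cases $\kappa_{j,a}\ge2$. We show
that every iterate satisfies
\begin{align}
\psi(i)+\psi(j)&\le2\qquad(i\ne j),\label{eq:I1}\\
z(x,j)-z(x,a)&\ge\Lambda+\kappa_{j,a}\,\psi(j).\label{eq:I2}
\end{align}
These inequalities are affine in $\theta$, so they extend to the convex hull.

They imply regularity. If all $\psi(j)\le1$, then (i) holds, because $1/(1+e)>1/4$. If
$\psi(j)>1$ for some $j$, then \eqref{eq:I1} gives $\psi(i)<1$ for $i\ne j$. By
\eqref{eq:I2}, the hub plays $j$ with probability at least $1-(N+1)/M$. So (ii) holds.

\paragraph{Iterates $k\le N$.} By Lemma \ref{lem:track}, $\psi_k(j)\le1-\Lambda$ for $j\ne k$,
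and $\psi_k(k)\le1+\Lambda$ if $k<N$. This gives \eqref{eq:I1}.

For \eqref{eq:I2}, we use \eqref{eq:ranges}, \eqref{eq:hub}, \eqref{eq:trap} and the margins
above, allowing an error of $1$ in each logit difference. Since $\Lambda\ge10$ and
$\beta\ge128\Lambda^2$, we have $4\Lambda+1\le\beta/16$ and $\Lambda+\beta/(4\Lambda)\le\beta/8$.
The resulting bounds are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Move $a$ & Time & Left side is at least & Right side is at most\\
\hline
 & $k<j$ & $-1$ & $2-\Lambda$\\
$a>j$ or $a=\stay$ & $k=j$ & $4\Lambda-1$ & $3\Lambda+2$\\
 & $k>j$ & $-\beta g_j-1$ & $3\Lambda+2-2\beta g_j$\\
\hline
 & $k<j$ & $-\beta/8$ & $-\beta/8$\\
$a<j$ & $k=j$ & $11\beta/16$ & $3\beta/8$\\
 & $k>j$ & $-5\beta/16$ & $\Lambda-\beta$\\
\hline
\end{tabular}
\end{center}
The last entry uses $\psi_k(j)\le-\beta/2$ and $\kappa_{j,a}\ge2$. Each row implies
\eqref{eq:I2}.

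\paragraph{Later iterates.} Let $k\ge N$. Then $J_k\ge1/4$ by Lemma \ref{lem:track} and
\eqref{eq:u}. The number $o=Q_k(y_j,\open)=V_k(y_N)$ does not depend on $j$. Let
$o'=\max_jV_k(y_j)\ge o$. After $\close$, the chain makes two moves with reward at most
$1/8$ and is then at a trap. So
\[
Q_k(y_j,\close)\le o'-2h(J_k-\tfrac18)<o'.
\]
If $o'>o$, then all moves at a maximizing trap have value below $o'$, which is impossible.
Hence $o'=o$, and
\[
\Gamma_j:=o-Q_k(y_j,\close)\ge2h(J_k-\tfrac18)\ge h/4,\qquad o-\Gamma_j\le V_k(y_j)\le o .
\]
The update lowers $\psi(j)$ by $\alpha\Gamma_j$, which preserves \eqref{eq:I1}.

For a numbered move $a$, we have $Q_k(x,j)-Q_k(x,a)\ge-hb_j-\Gamma_j\ge-2\Gamma_j$. For $\stay$,
we use $o=h(\frac12-J_k)+V_k(x)$ to get
\[
Q_k(x,j)-Q_k(x,\stay)\ge h(1-b_j-2J_k)-1-\Gamma_j\ge-2h(J_k-\tfrac18)-\Gamma_j\ge-2\Gamma_j .
\]
So the left side of \eqref{eq:I2} falls by at most $2\alpha\Gamma_j$, while the right side
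falls by $\kappa_{j,a}\alpha\Gamma_j\ge2\alpha\Gamma_j$. Thus \eqref{eq:I2} is preserved. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take $h=\lfloor\tau/C_0\rfloor$. For $C$ large, the hypotheses give $h\ge h_0$, $\beta\ge1$,
$\Lambda\le9\iota$ and $\beta\ge128\Lambda^2$. The MDP has $\cO(N^2)$ states and $M^4$
actions, as required.

For $k\le N$, the probability of $\stay$ is at most $\varepsilon\le1/8$. At $k=N$, by
\eqref{eq:hub}, it is at most $e^{1-11\beta N/16}\le e^{-\beta N/2}$. Since
$A_k(x,\stay)=1-J_k\le1$ and $Z_k\ge1$, each later update multiplies it by at most $e^\alpha$.
So for $N\le k\le Nh/4$ it is at most $e^{-\beta N/4}\le1/8$. All other rewards are at most
$1/2$. Therefore
\[
J_k\le\tfrac9{16}\quad\text{for all }k\le Nh/4,\qquad\text{and}\qquad
\frac{Nh}4\ge\frac{\alpha h^2}{1024\Lambda^2}\ge\frac{c\,\alpha\tau^2}{\iota^2}.
\]

It remains to choose $\Theta$ and enforce Assumption \ref{as:erg}. Replace $P$ by
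$(1-\eta)P+\eta U$, where $U$ is uniform on $\cS$ and $\eta>0$. Every policy is now ergodic.
Let $\Theta_0$ be the convex hull of the unperturbed iterates $\theta_0,\dots,\theta_K$.

The left side in Lemma \ref{lem:mix} is continuous in $(\theta,\eta)$. By
Lemma \ref{lem:convex}, it is at least $c_0$ on the compact set $\Theta_0\times\{0\}$. So it
is at least $c_0/2$ for all small $\eta$ and all $\theta$ in a small closed Euclidean
neighborhood $\Theta$ of $\Theta_0$. This set is convex and has $\tm\le C_0h\le\tau$.

Average rewards and advantages are continuous at every chain with a single recurrent
class. Hence the first $K$ iterates and their average rewards are continuous at $\eta=0$.
So is the average reward of the policy that opens all traps and plays $\stay$. For small
$\eta$, the iterates thus lie in the interior of $\Theta$, and the gaps of at least $7/16$
remain at least $1/3$. \qed

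\paragraph{An unconstrained class.} Choose a convex body $\mathcal C$ with smooth boundary
that contains the iterates in its interior and satisfies $(1+\xi)\mathcal C\subset\Theta$
for some $\xi>0$. Let $G$ be its gauge. Let $\chi:[0,\infty)\to[0,1+\xi)$ be smooth, with
$\chi'>0$ and $\chi(t)=t$ for $t\le1$. The map $\theta\mapsto\chi(G(\theta))\theta/G(\theta)$
sends $\mathbb R^{\cS\times\cA}$ diffeomorphically into $\Theta$ and fixes $\mathcal C$.
Composing it with softmax gives a smooth class on the whole space, with $\tm\le\tau$ and
the same first $K$ iterates. The Jacobian is invertible, so the scores represent every
advantage function exactly. The compatible approximation error $\epsilon_{\mathrm{bias}}$
of \citet{ganesh2025} is therefore zero.

\section{Proof of Lemma \ref{lem:step}}

We first record a minimum principle. Let $j\le K$, let $u\ge0$ be a function, and let $b$
be a constant. Then
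\begin{equation}\label{eq:minp}
(I-P_j)f\ge u-b\quad\Longrightarrow\quad f\ge u+d_jf-nb-\frac{\spn(f)}{2K}.
\end{equation}
Indeed, $f=\sum_{t<n}P_j^t(I-P_j)f+P_j^nf\ge u-nb+P_j^nf$. The function $P_j^nf$ has
$d_j$-mean $d_jf$ and span at most $2^{-\ell}\spn(f)$.

By \eqref{eq:pd}, $f=V_{k+1}-V_k$ satisfies $(I-P_{k+1})f=u_k-\delta_k$, and
$\spn(f)\le4\tau$. So \eqref{eq:minp} gives $D_k\ge u_k$.

Next, run $\pi_{k+1}$ and $\pi_k$ for $\tau$ steps from $d_{k+1}$. By stationarity and
\eqref{eq:u}, the KL divergence of the first trajectory law from the second is
$\tau\,d_{k+1}\KL(\pi_{k+1}\|\pi_k)\le\alpha\tau\delta_k$. Pinsker's inequality and contraction
give
\[
\sigma_k\le\|d_{k+1}-d_{k+1}P_k^\tau\|_{\mathrm{TV}}+\|(d_{k+1}-d_k)P_k^\tau\|_{\mathrm{TV}}
\le\sqrt{\alpha\tau\delta_k/2}+\sigma_k/2 .
\]
This is the bound on $\sigma_k$.

Finally, \eqref{eq:pd} and \eqref{eq:npg} give
$\alpha(J^*-J_k)=\Phi_k-\Phi_{k+1}+d^{\pi^*}\log Z_k$. Sum over $k<K$ and use
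$\log Z_k\le\alpha u_k\le\alpha D_k$. \qed

\section{Proof of Lemma \ref{lem:ramp}}

Up to a constant, $E_{a,j}$ equals $\sum_{i=a}^{j-1}(V_j-V_i)$. So its span is at most
$4\tau(j-a)$. By \eqref{eq:npg},
\[
\alpha\sum_{i=a}^{j-1}\langle\pi_j,A_i\rangle=\KL(\pi_j\|\pi_a)+\sum_{i=a}^{j-1}\log Z_i\ge0 .
\]
Hence \eqref{eq:pd} gives
\[
(I-P_j)E_{a,j}\ge-\sum_{i=a}^{j-1}(J_j-J_i)=-\sum_{i=a}^{j-1}(i+1-a)\delta_i .
\]
Now apply \eqref{eq:minp} with $u=0$:
\[
d_jE_{a,j}-\min E_{a,j}\le n\sum_{i=a}^{j-1}(i+1-a)\delta_i+\frac{2\tau(j-a)}K\le B_{a,j}.
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:window}}

Write $I^+=[a,a+w)$ with $w=2|I|$. Abbreviate $\bar e=e(I^+)$ and $\bar\delta=\delta(I^+)$.
Let $m_j=\min_sE_{a,j}(s)$. This sequence is nondecreasing, and $m_a=0$.

Split $I^+$ into blocks from left to right. If the next index $j$ has $\sigma_j>1/2$, it
forms an \emph{abrupt} block by itself. Otherwise take the longest run in $I^+$ starting
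at $j$ over which the $\sigma_i$ sum to at most $1/2$, and call it \emph{gradual}. Over any
two consecutive blocks, the $\sigma_i$ sum to more than $1/2$. By Lemma \ref{lem:step} and
Cauchy--Schwarz, the number of blocks is at most
\[
1+4\sum_{i\in I^+}\sigma_i\le1+4\sqrt{2\alpha\tau w\bar\delta}.
\]

An abrupt index has $\delta_j>1/(8\alpha\tau)$, so there are at most $8\alpha\tau\bar\delta$ of
them. For each, \eqref{eq:D} gives $m_{j+1}-m_j\le w\max D_j\le w(\bar e+4\tau)$.

Consider a gradual block $[j,j')$. Let $\nu(s)=\min_{j\le i\le j'}d_i(s)$. Since
$\nu\ge d_j-\sum_{i=j}^{j'-1}(d_i-d_{i+1})_+$, its mass is at least $1/2$. The functions
$E_{a,j}-m_j$ and $D_i$ are nonnegative. So Lemma \ref{lem:ramp} and \eqref{eq:D} give
\begin{align*}
\tfrac12(m_{j'}-m_j)&\le\nu(E_{a,j'}-m_j)
\le d_j(E_{a,j}-m_j)+\sum_{i=j}^{j'-1}(i+1-a)\,d_{i+1}D_i\\
&\le B_{a,j'}\le w\bar e .
\end{align*}

Adding over all blocks, we obtain
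\[
\frac{m_{a+w}}w\le2\bar e\Big(1+4\sqrt{2\alpha\tau w\bar\delta}\Big)+32\alpha\tau^2\bar\delta .
\]
Each $i\in I$ has weight $i+1-a\ge w/2$ in $E_{a,a+w}$. Hence
$\min_s\sum_{i\in I}D_i(s)\le2m_{a+w}/w$. By \eqref{eq:D}, the maximum exceeds the minimum
by at most $4\tau$. \qed

\section{Proof of Theorem \ref{thm:upper}}

Let $R=K\cE_K$, and fix an integer $p\ge1$. Call a dyadic interval $I=[t2^q,(t+1)2^q)$
\emph{good} if $t\ge p+1$, $I\subset[0,K)$ and $e(I^+)\le n/p$. Start from $[0,2^\ell)$.
Repeatedly halve every interval that is neither good nor a singleton, discarding those
that miss $[0,K)$. This partitions $[0,K)$ into good intervals and singletons.

We count the intervals of a given length that meet $[0,K)$ and are not good. At most $p+1$
have $t\le p$, and at most one extends past $K$. Each index belongs to at most two sets
$I^+$ of that length, and $\sum_ke_k\le3n$. So at most $6p$ others have $e(I^+)>n/p$. The
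total is at most $9p$. Every part is a half of such an interval, so the partition has at
most $18p\ell$ parts.

An index $i$ lies in $I^+$ for at most $2\ell$ good parts $I$. Each of them has
$|I|\le i/p$, so their lengths sum to at most $4i/p$. Also
$\sum_{i<K}(i+1)\delta_i=\sum_{k<K}(J_K-J_k)\le R$. Summing over the good parts therefore
gives
\[
\sum_Ie(I^+)\le6n\ell,\qquad\sum_I\delta(I^+)\le2\ell,\qquad\sum_I|I|\,\delta(I^+)\le\frac{4R}p .
\]
By Cauchy--Schwarz,
\[
\sum_Ie(I^+)\sqrt{\alpha\tau|I|\,\delta(I^+)}\le\frac np\sqrt{72\,\ell\alpha\tau R}.
\]

Apply Lemma \ref{lem:window} to the good parts, and the bound $\max D_i\le e_i+4\tau$ to
the remaining singletons. With Lemma \ref{lem:step}, this yields
\[
R\le\frac{\Phi_0}\alpha+\cO\Big(\tau\ell^2+\alpha\tau^2\ell+np+\frac np\sqrt{\ell\alpha\tau R}\Big).
\]
Choose $p=1+\lfloor(\ell\alpha\tau R)^{1/4}\rfloor$. The last two terms are then
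$\cO\big(n+(\ell^5\alpha\tau^5R)^{1/4}\big)$. By Young's inequality, they contribute at most
$R/2+\cO\big(n+\ell^{5/3}(\alpha\tau^5)^{1/3}\big)$. Rearranging gives the bound on $\cE_K$.
The inequality $J^*-J_K\le\cE_K$ holds because $J_k$ is nondecreasing. \qed

\section{Proof of Corollary \ref{cor:price}}

For the instances considered, $\Phi_0\le C\iota$.

If $\alpha\ge\tau^{-1/2}$, then $1/\alpha$, $\tau$ and $(\alpha\tau^5)^{1/3}$ are all at most
$\alpha\tau^2$. Moreover $(\alpha\tau)^2\ge(2+\alpha)\tau/3$, so $\alpha\tau\ge C\iota^2$ for large
$\tau$. Part (a) now follows from the two theorems and $\cE_K\le1$. Part (b) follows by
substitution in Theorem \ref{thm:upper}.

For (c), consider one state with two actions of rewards $0$ and $1$. Then
$J^*-J_k=1/(1+e^{\alpha k})\ge1/4$ for $k\le1/\alpha$. So
$\cE(\alpha,\tau,K)\ge\frac14\min\{1,1/(\alpha K)\}$. If $\alpha\tau<C\iota^2$, then
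$1/\alpha>\tau/(C\iota^2)$, and this bound suffices. Otherwise Theorem \ref{thm:lower}
supplies the term $\Omega(\min\{1,\tau/K\})$. \qed

\end{document}
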